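\documentclass[11pt]{scrartcl}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Pointwise error estimates, superconvergence and mesh grading for optimal control of the spectral fractional Laplace equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze finite element methods based on the Balakrishnan formula for a box-constrained optimal control problem governed by the spectral fractional Laplacian $(-\Delta)^s$, $0<s<1$, on a convex polygon or polyhedron. The control is either treated variationally or discretized by piecewise constants.

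For Lipschitz desired states vanishing on the boundary, we prove maximum norm error estimates for both schemes on quasi-uniform meshes. For desired states in $\mathbb H^{3/2}(\Omega)$, we show that the $L^2$-rate $\min(2,3/2+2s)-\eps$, observed numerically by Dohr, Kahle, Rogovs and Swierczynski for the fully discrete state and the post-processed control, holds on regularly refined meshes. If $s<1/2$, this rate for the state fails on other quasi-uniform meshes. These results need no assumption on the active set. Finally, if the desired state vanishes on the boundary and has a bounded Laplacian, and the adjoint state satisfies a level set condition, one remeshing step gives a variational discretization with $O(h^{-n})$ unknowns and $L^2$-errors $O(h^2)$ for every $s\in(0,1)$.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron. We fix $s\in(0,1)$, $\mu>0$, a desired state $u_d$ and constants $a<b$ with $a\le0\le b$. Our subject is the problem
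\begin{equation}\label{eq:min}
\min\ \frac12\norm{u-u_d}_{L^2(\Omega)}^2+\frac\mu2\norm{z}_{L^2(\Omega)}^2,
\end{equation}
where the state $u$ and the control $z$ satisfy
\begin{equation}\label{eq:state}
(-\Delta)^su=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad a\le z\le b\ \text{ a.e. in }\Omega .
\end{equation}
Here $(-\Delta)^s=A^s$ is the spectral power of the Dirichlet Laplacian $A$.

Antil and Ot\'arola \cite{AO} discretized this problem through the extension to a cylinder, building on \cite{NOS}. A second possibility, developed for the state equation in \cite{BP,BLP}, is to apply finite elements and a sinc quadrature to the Balakrishnan formula
\begin{equation}\label{eq:bala}
A^{-t}=\frac{\sin(t\pi)}{\pi}\int_0^\infty\nu^{-t}(\nu+A)^{-1}\,d\nu,\qquad 0<t<1 .
\end{equation}
Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS} took this route, with quasi-uniform meshes and $u_d\in\mathbb H^{3/2}(\Omega)$. For the variational discretization \cite{Hinze} they bounded the $L^2$-errors of control and state by $Ch^{\min(2,3/2+2s-\eps)}$. For piecewise constant controls they obtained the order one. In their experiments the fully discrete state and the control post-processed as in \cite{MR04} converged as fast as the variational approximations, and they left the proof open. The recent paper \cite{OS} treats point sources and also measures the state error in $L^2(\Omega)$. Maximum norm estimates are classical for $s=1$ \cite{Hinze,MR05}, but we know of none for \eqref{eq:min}--\eqref{eq:state}.

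In this article we strengthen the results of \cite{DKRS} in three ways.

First, we estimate the errors of both schemes in $L^\infty(\Omega)$ (Theorem~\ref{thm:max}). If $u_d$ is Lipschitz and vanishes on $\partial\Omega$, then on quasi-uniform meshes the state and the variational or post-processed control converge with order $\min(\lambda_\infty,1+2s)-\eps$. The number $\lambda_\infty\in(1,2]$ depends on $\Omega$ and equals $2$ for rectangles and boxes. For smoother $u_d$ the order of the control rises to $\min(\lambda_\infty,1+4s)-\eps$. The exponents $1+2s$ and $1+4s$ are sharp when they are less than $\lambda_\infty$ (Theorem~\ref{thm:lower}).

Second, we settle the question left open in \cite{DKRS}, under the assumption on $u_d$ made there. The answer depends on the mesh. Theorem~\ref{thm:L2} bounds the $L^2$-error of the fully discrete state from above and below in terms of the offsets between the nodes and the centroids of their patches. The observed rates follow, up to $\eps$, on regular refinements of any initial mesh. On a simple quasi-uniform family, however, the state has only the order $1+2s$ whenever $s<1/2$ and the optimal control is not zero (Corollary~\ref{cor:mesh}). Theorems~\ref{thm:max} and~\ref{thm:L2} require no assumption on the active set.

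Third, we remove the loss of order for $s\le1/4$. The maximum norm estimate allows us to read off a graded mesh with $O(h^{-n})$ elements from one solution on a quasi-uniform mesh. On that mesh the variational discretization has $L^2$-errors $O(h^2)$ for every $s\in(0,1)$ (Theorem~\ref{thm:graded}). Here we assume more than \cite{DKRS}, namely $u_d\in H^1_0(\Omega)$, $\Delta u_d\in L^\infty(\Omega)$ and a level set condition on the adjoint state. Even for such data, the two schemes on quasi-uniform meshes cannot in general exceed the order $3/2+2s$ for the state if $s<1/4$.

The paper is organized as follows. Section~\ref{sec:reg} provides the regularity results. In Section~\ref{sec:apriori} we work on quasi-uniform meshes and treat the state equation, the maximum norm, the fully discrete scheme in $L^2(\Omega)$ and lower bounds, in this order. Section~\ref{sec:graded} is concerned with the graded mesh.

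\section{Regularity of optimal controls}\label{sec:reg}
We write $\norm\cdot_q$ for the norm of $L^q(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $d(x)=\dist(x,\partial\Omega)$ and $t^\pm=\max(\pm t,0)$. The number $\eps>0$ is arbitrarily small and may change from line to line. The constants $c,C>0$ may depend on $\eps$ and on the data, but not on the mesh size. A \emph{cut-off function} for a ball $B(x,\rho)$ is a function $\chi\in C_c^\infty(B(x,\rho))$ with $0\le\chi\le1$, $\chi=1$ on $B(x,\rho/2)$ and $|D^l\chi|\le C\rho^{-l}$ for $l=1,2$.

Let $S=A^{-s}$ and let $\Pi$ be the projection onto $[a,b]$. By \cite[Section 3.1]{AO}, the problem has a unique solution, which is characterized by
\begin{equation}\label{eq:opt}
\bar u=S\bar z,\qquad \bar p=S(\bar u-u_d),\qquad \bar z=\Pi(w),\qquad w:=-\frac{\bar p}\mu=\frac1\mu(Su_d-S^2\bar z).
\end{equation}
We have $\Pi(t)=t+F_a(t)-F_b(t)$ with the convex functions $F_a(t)=(t-a)^-$ and $F_b(t)=(t-b)^+$. Both vanish at zero.

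The heat semigroup satisfies $e^{-\tau A}1\le1$, and its kernel $G_\tau\ge0$ obeys
\begin{equation}\label{eq:gauss}
G_\tau(x,x')+\tau|\partial_\tau G_\tau(x,x')|\le C\tau^{-n/2}e^{-c|x-x'|^2/\tau}e^{-c\tau},
\end{equation}
see \cite[Chapter 6]{Ouhabaz}. Comparison with the kernel of the ball $B(x,2Lh)$ and scaling give, for fixed $L\ge1$,
\begin{equation}\label{eq:kerlow}
G_\tau(x,x')\ge ch^{-n}\qquad\text{if }h^2\le\tau\le2h^2,\quad |x-x'|\le Lh,\quad d(x)\ge2Lh .
\end{equation}
We also use the formulas
\begin{equation}\label{eq:powers}
A^{-t}=\frac1{\Gamma(t)}\int_0^\infty\tau^{t-1}e^{-\tau A}\,d\tau,\qquad
A^tv=\frac t{\Gamma(1-t)}\int_0^\infty\frac{v-e^{-\tau A}v}{\tau^{1+t}}\,d\tau,
\end{equation}
valid for $t>0$ and $0<t<1$, respectively. In particular, $A^{-t}$ preserves positivity and is bounded in every $L^q(\Omega)$.

For $q\in\{2,\infty\}$ and $\sigma\ge0$ let $X_q^\sigma=A^{-\sigma/2}L^q(\Omega)$, with norm $\norm v_{\sigma,q}=\norm{A^{\sigma/2}v}_q$. For $\sigma>0$ let $X_q^{\sigma-}=\bigcap_{0\le\sigma'<\sigma}X_q^{\sigma'}$. Then $X_2^\sigma=\mathbb H^\sigma(\Omega)$, which by convexity equals $H^\sigma(\Omega)\cap H_0^1(\Omega)$ for $1\le\sigma\le2$. For $0\le\sigma\le2$ we have the standard estimates
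\begin{equation}\label{eq:sect}
\norm{v-e^{-\tau A}v}_q\le C\tau^{\sigma/2}\norm v_{\sigma,q},\qquad
\norm{(\nu+A)^{-1}v}_{\sigma,q}\le C(1+\nu)^{\sigma/2-1}\norm v_q .
\end{equation}

We set $\lambda_2=2$ and fix $\lambda_\infty\in(1,2]$ such that
\begin{equation}\label{eq:shift}
\norm{A^{-1}f}_{C^\gamma(\bar\Omega)}\le C\norm f_p\qquad\text{for }1<\gamma<\lambda_\infty,\quad p>\frac n{2-\gamma},
\end{equation}
where $C^\gamma=C^{1,\gamma-1}$. For a polygon with largest angle $\omega$, the $W^{2,p}$-theory \cite{Grisvard} allows $\lambda_\infty=\min(2,\pi/\omega)$. For a box, odd reflection gives $\lambda_\infty=2$. On any convex polyhedron the Green function $\mathcal G$ satisfies $|\nabla_x\mathcal G(x,y)|\le C|x-y|^{-2}$ and, for all sufficiently small $\alpha>0$,
\[
|\nabla_x\mathcal G(x,y)-\nabla_x\mathcal G(x',y)|\le C|x-x'|^\alpha\big(|x-y|^{-2-\alpha}+|x'-y|^{-2-\alpha}\big),
\]
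see \cite{GLRS}. H\"older's inequality then yields \eqref{eq:shift} with some $\lambda_\infty>1$.

Let $C_0^\gamma$ consist of the functions in $C^\gamma(\bar\Omega)$ that vanish on $\partial\Omega$.

\begin{lemma}[H\"older spaces]\label{lem:holder}
If $0<\gamma<\min(\sigma,\lambda_\infty)$, then $X_\infty^\sigma\hookrightarrow C_0^\gamma$. If $0<\sigma<\gamma<1$, then $C_0^\gamma\hookrightarrow X_\infty^\sigma$.
\end{lemma}
\begin{proof}
Let $v\in X_\infty^2$, $0<\rho\le1$ and $M=\norm v_\infty+\rho^2\norm{Av}_\infty$. Let $\ell$ be the distance to the hyperplane of a face of $\Omega$. The maximum principle in $\Omega\cap\{\ell<\rho\}$ gives $|v|\le M(2\ell/\rho-\ell^2/\rho^2)$ there. Hence $|v|\le2Md/\rho$ in $\Omega$, and the interior gradient estimate on $B(x,\min(d(x),\rho))$ yields $|\nabla v(x)|\le CM/\rho$. Consequently $\norm{A(\chi v)}_p\le CM\rho^{n/p-2}$ for every cut-off function $\chi$ for a ball of radius $\rho$. We obtain
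\[
\norm v_{C^\gamma(\bar\Omega)}\le CM\rho^{-\gamma-\eps},\qquad 0<\gamma<\lambda_\infty .
\]
Indeed, for $\gamma\le1$, and for pairs of points at distance at least $\rho/2$, the bounds on $v$ and $\nabla v$ suffice. For the remaining pairs we apply \eqref{eq:shift} to $\chi v$ with $n/p=2-\gamma-\eps$.

The choice $v=(\nu+A)^{-1}f$, $\rho=(1+\nu)^{-1/2}$ gives $\norm v_{C^\gamma(\bar\Omega)}\le C(1+\nu)^{(\gamma+\eps)/2-1}\norm f_\infty$. We may assume $\sigma<2$, and the first claim follows from \eqref{eq:bala} with $t=\sigma/2$.

Now let $v\in C_0^\gamma$ have H\"older constant $1$, and fix $x$. On the parabolic boundary, $e^{-\tau A}v$ lies between the two caloric functions
\[
(x',\tau)\mapsto v(x)\pm\big(\rho^\gamma+\rho^{\gamma-2}(|x'-x|^2+2n\tau)\big).
\]
The maximum principle and the choice $\rho=\sqrt\tau$ give $\norm{v-e^{-\tau A}v}_\infty\le C\tau^{\gamma/2}$. The second claim follows from \eqref{eq:powers}.
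\end{proof}

For $q\in\{2,\infty\}$ we put $m_q=1+1/q$ and consider the following hypothesis.

\begin{assumption}[$\mathrm A_q$]
There is $r\ge m_q$ such that $u_d\in X_q^{r-}$.
\end{assumption}

Thus $(\mathrm A_2)$ holds with $r=3/2$ if $u_d\in\mathbb H^{3/2}(\Omega)$, and $(\mathrm A_\infty)$ holds with $r=1$ if $u_d$ is Lipschitz and vanishes on $\partial\Omega$. Under $(\mathrm A_q)$ we abbreviate
\[
\beta_j=\min(\lambda_q,\ r+2s,\ m_q+2js),\qquad j=0,1,2 .
\]
Note that $\beta_0=m_q$ and $\beta_1=\min(\lambda_q,m_q+2s)\le\beta_2$.

\begin{lemma}\label{lem:reg}
Under $(\mathrm A_q)$ we have $\bar z,F_a(w),F_b(w)\in X_q^{m_q-}$ and $w\in X_q^{\beta_2-}$. For $q=\infty$, in particular, $w\in C^{1,\alpha}(\bar\Omega)$ for some $\alpha>0$, and $\bar z$ is Lipschitz.
\end{lemma}
\begin{proof}
For $0<\sigma\le m_q$, composition with $F_a$ or $F_b$ maps $X_q^{\sigma-}$ into itself. For $q=\infty$ this follows from Lemma~\ref{lem:holder}. For $q=2$ and $\sigma\le1$ it holds for every Lipschitz function vanishing at zero. For $q=2$ and $\sigma>1$ we use in addition that $v\mapsto|v|$ preserves $H^{\sigma'}(\mathbb R^n)$ for $0<\sigma'<3/2$ \cite{BM}.

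We now bootstrap as in \cite{AO,DKRS}. If $\bar z\in X_q^{\sigma-}$, then $w\in X_q^{\min(r+2s,\sigma+4s)-}$ by \eqref{eq:opt}. Hence $\bar z$, $F_a(w)$ and $F_b(w)$ belong to $X_q^{\min(m_q,\sigma+4s)-}$. Starting from $\bar z\in L^\infty(\Omega)$, we reach the assertion in finitely many steps.
\end{proof}

The next lemma, needed only in Section~\ref{sec:graded}, locates the singularities in terms of
\begin{equation}\label{eq:delta}
\delta=\min(|w-a|,\ |w-b|,\ d).
\end{equation}

\begin{lemma}[weighted regularity]\label{lem:weighted}
Let $u_d\in X_\infty^2$. For $y\in\{\bar z,\bar u,u_d\}$ and $\tau>0$ we have
\[
|\nabla e^{-\tau A}y|\le C,\qquad |Ae^{-\tau A}y|\le\frac C{\delta+\sqrt\tau}\qquad\text{in }\Omega .
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:holder} and~\ref{lem:reg}, the functions $\bar z,\bar u,u_d,w$ are Lipschitz and vanish on $\partial\Omega$. Let first $y$ be any such function, with Lipschitz constant $L$. Comparison with $L$ times the distance to the hyperplane of each face gives $|e^{-\tau A}y|\le Ld$. The maximum principle, applied to the difference of $e^{-\tau A}y$ and a spatial translate of it, then gives $|\nabla e^{-\tau A}y|\le L$.

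Fix $x\in\Omega$. We claim that
\begin{align}
|Ae^{-\tau A}y(x)|&\le C\tau^{-1/2}e^{-c\tau},\label{eq:w1}\\
|Ae^{-\tau A}y(x)|&\le C/\rho\qquad\text{if $y$ is constant on $B(x,\rho)$ and $\rho\le d(x)/2$.}\label{eq:w2}
\end{align}
Let $y_1=y(x)\chi$ with a cut-off function $\chi$ for $B(x,d(x))$. Then $\norm{Ay_1}_\infty\le C/d(x)$ and $|(y-y_1)(x')|\le C|x-x'|$. By \eqref{eq:gauss}, this proves \eqref{eq:w1} if $d(x)\ge\sqrt\tau$. Otherwise we use \eqref{eq:gauss} with $|y(x')|\le C(\sqrt\tau+|x-x'|)$. In the situation of \eqref{eq:w2}, $y-y_1$ vanishes on $B(x,\rho)$. Hence $|(y-y_1)(x')|\le C|x-x'|^2/\rho$, and \eqref{eq:gauss} gives \eqref{eq:w2}.

It remains to prove the bound $C/\delta(x)$ when $\delta(x)>0$. For $u_d$ it is obvious. On the ball $B(x,c\delta(x))$ the function $w$ avoids the values $a$ and $b$, so that $\bar z$ or $\bar z-w$ is constant there. By \eqref{eq:w2}, \eqref{eq:opt} and \eqref{eq:powers}, the function $g(\tau)=|Ae^{-\tau A}\bar z(x)|$ satisfies
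\[
g(\tau)\le\frac C{\delta(x)}+|Ae^{-\tau A}w(x)|\le\frac C{\delta(x)}+C_1\int_0^\infty\sigma^{2s-1}g(\tau+\sigma)\,d\sigma .
\]
Choose $\sigma_0$ with $C_1\int_0^{\sigma_0}\sigma^{2s-1}d\sigma=1/2$. The integral over $\sigma>\sigma_0$ is bounded by a constant, owing to \eqref{eq:w1}. Thus the finite number $g^*=\sup_{\tau'\ge\tau}g(\tau')$ satisfies $g^*\le C/\delta(x)+g^*/2$, which proves the bound for $\bar z$. Finally,
$|Ae^{-\tau A}\bar u(x)|\le C\int_0^\infty\sigma^{s-1}g(\tau+\sigma)\,d\sigma\le C/\delta(x)$ by the same splitting.
\end{proof}

\section{A priori error estimates}\label{sec:apriori}
In this section $\{\mathcal T_h\}$ is a quasi-uniform family of conforming simplicial meshes with maximal diameter $h$. All estimates are asserted for sufficiently small $h$.

\subsection{Discretization of the state equation}
Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We denote by $A_h$ the discrete Laplacian on $V_h$, without mass lumping. The $L^2$-projection, the Ritz projection and the nodal interpolation are $P_h$, $R_h$ and $I_h$. As in \cite{DKRS}, we use the self-adjoint operator
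\begin{equation}\label{eq:Sh}
S_h=\frac{\sin(s\pi)}\pi\,k\sum_{l=-N_-}^{N_+}e^{(1-s)kl}(e^{kl}+A_h)^{-1}P_h
\end{equation}
with $N_+=\lceil\pi^2/(4sk^2)\rceil$ and $N_-=\lceil\pi^2/(4(1-s)k^2)\rceil$. On any mesh, the norm of $S_h-A_h^{-s}P_h$ in $L^2(\Omega)$ is at most $Ce^{-\pi^2/(4k)}$ \cite{BLP}. We take $k=\pi^2/(16|\ln h|)$. Then \eqref{eq:Sh} has $O(|\ln h|^2)$ terms and
\begin{equation}\label{eq:quad}
\norm{(S_h^j-A_h^{-js}P_h)v}_2\le Ch^4\norm v_2,\qquad j=1,2 .
\end{equation}

We use two known stability results. For $v\in H_0^1(\Omega)\cap C(\bar\Omega)$, $f\in L^\infty(\Omega)$ and $\nu>0$,
\begin{equation}\label{eq:maxstab}
\norm{R_hv}_\infty\le C|\ln h|\norm v_\infty,\qquad \norm{\nu(\nu+A_h)^{-1}P_hf}_\infty\le C|\ln h|\norm f_\infty .
\end{equation}
The first is proved in \cite{Schatz} for $n=2$ and in \cite{LV} for $n=3$. The second follows, even without the logarithm, from the uniform boundedness in the maximum norm of $e^{-\tau A_h}$ \cite{Li} and of $P_h$ \cite{DDW}; see also \cite{LV}.

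The case $q=2$ of the following lemma is essentially due to Bonito and Pasciak \cite{BP}.

\begin{lemma}[finite element approximation]\label{lem:fe}
For $q\in\{2,\infty\}$, $\sigma\ge0$ and $j\in\{1,2\}$,
\[
\norm{(S^j-S_h^j)v}_q\le Ch^{\min(\lambda_q,\sigma+2js)-\eps}\norm v_{\sigma,q}.
\]
In particular, $S_h$ is uniformly bounded in $L^q(\Omega)$.
\end{lemma}
\begin{proof}
Put $\Theta_t=A^{-t}-A_h^{-t}P_h$. By \eqref{eq:quad} and the inverse inequality $\norm{v_h}_\infty\le Ch^{-n/2}\norm{v_h}_2$, it suffices to show
\begin{equation}\label{eq:Theta}
\norm{\Theta_tv}_q\le Ch^{\min(\lambda_q,\sigma+2t)-\eps}\norm v_{\sigma,q},\qquad0<t<2 .
\end{equation}
Let first $t<1$, $y=(\nu+A)^{-1}v$ and $y_h=(\nu+A_h)^{-1}P_hv$. From $A_hR_h=P_hA$ and \eqref{eq:bala} we get
\begin{equation}\label{eq:res}
y-y_h=\big(I-\nu(\nu+A_h)^{-1}P_h\big)(y-R_hy),\qquad
\norm{\Theta_tv}_q\le\int_0^\infty\nu^{-t}\norm{y-y_h}_q\,d\nu .
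\end{equation}
For $q=\infty$ and $0<\gamma<\min(\lambda_\infty,\sigma+2t)$, we infer from \eqref{eq:maxstab}, Lemma~\ref{lem:holder} and \eqref{eq:sect} that
\[
\norm{y-y_h}_\infty\le C|\ln h|^2\norm{y-I_hy}_\infty\le Ch^{\gamma-\eps}(1+\nu)^{(\gamma-\sigma)^+/2-1}\norm v_{\sigma,\infty}.
\]
The integral in \eqref{eq:res} converges, and \eqref{eq:Theta} follows. For $q=2$ we have $\norm{y-y_h}_2\le\norm{y-R_hy}_2\le Ch^2\norm{Ay}_2$. This gives $\norm{\Theta_tv}_2\le Ch^2\norm v_{\sigma,2}$ if $\sigma>2-2t$. Moreover $\norm{y-y_h}_2\le C\min(h^2,1/\nu)\norm v_2$, so that
\begin{equation}\label{eq:Theta0}
\norm{\Theta_tv}_2\le Ch^{2t}\norm v_2 .
\end{equation}
Interpolation yields \eqref{eq:Theta}.

For $1\le t<2$, write $t=t_1+t_2$ with $t_1,t_2\in(0,1)$ and $t_2$ close to $1$. By the first part, both terms of $\Theta_t=\Theta_{t_1}A^{-t_2}+A_h^{-t_1}P_h\Theta_{t_2}$ have norm at most $Ch^{\lambda_q-\eps}$ in $L^q(\Omega)$.
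\end{proof}

We record two inequalities on thin sets. Integration along the normals to the faces gives, for $1\le p\le2$ and $v\in H_0^1(\Omega)$,
\begin{equation}\label{eq:layer}
\norm v_{L^p(\{d<\rho\})}\le C\rho\norm{\nabla v}_{L^p(\{d<\rho\})}.
\end{equation}
If $U\subset\Omega$ lies within distance $Ch$ of a fixed finite union of hyperplanes, the Sobolev embedding in the normal directions gives
\begin{equation}\label{eq:strip}
\norm v_{L^2(U)}\le Ch^\sigma\norm v_{H^\sigma(\Omega)},\qquad0\le\sigma<1/2 .
\end{equation}
Let $Q_h$ be the $L^2$-projection onto piecewise constants.

\begin{lemma}\label{lem:osc}
Let $q\in\{2,\infty\}$ and $f\in L^q(\Omega)$. Suppose that $Q_hf=0$, or that $f$ vanishes where $d\ge4h$. Then $\norm{S_h^jf}_q\le Ch^{\min(1,2js)-\eps}\norm f_q$ for $j=1,2$.
\end{lemma}
\begin{proof}
Let $p\in[2,q]$ be finite, with conjugate exponent $p'$. The Poincar\'e inequality on the elements, or \eqref{eq:layer}, shows that $|(f,v)|\le Ch\norm f_p\norm{\nabla v}_{p'}$ for $v\in H_0^1(\Omega)$. The Riesz transform $\nabla A^{-1/2}$ is bounded in $L^{p'}(\Omega)$ for $1<p'\le2$ \cite{CD}. Hence $\norm{A^{-1/2}f}_p\le Ch\norm f_p$, and the moment inequality gives $\norm{A^{-t}f}_p\le Ch^{\min(1,2t)}\norm f_p$ for $t>0$. By \eqref{eq:gauss}, $A^{-\eps}$ maps $L^p(\Omega)$ to $L^\infty(\Omega)$ if $p>n/(2\eps)$. This proves the claim for both values of $q$ with $S^j$ in place of $S_h^j$. Lemma~\ref{lem:fe} with $\sigma=0$ completes the proof.
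\end{proof}

\subsection{Maximum norm estimates for both schemes}
We minimize $\frac12\norm{S_hz-u_d}_2^2+\frac\mu2\norm z_2^2$ subject to $a\le z\le b$. In the \emph{variational discretization} $z$ ranges over $L^2(\Omega)$, and we put $Q=I$. In the \emph{fully discrete scheme} $z$ is piecewise constant, and we put $Q=Q_h$. In either case the unique solution satisfies
\[
\bar u_h=S_h\bar z_h,\qquad\bar p_h=S_h(\bar u_h-u_d),\qquad\bar z_h=\Pi(Qw_h),\qquad w_h:=-\bar p_h/\mu .
\]
The post-processed control is $\bar z_h^{PP}=\Pi(w_h)$. It equals $\bar z_h$ in the variational case. We compare $\bar z_h$ with $\hat z=\Pi(Qw)$ and define
\[
\mathcal E_j=S^j\bar z-S_h^j\hat z\quad(j=1,2),\qquad g_h=(S-S_h)u_d-\mathcal E_2 .
\]

\begin{lemma}[stability]\label{lem:stab}
For $q\in\{2,\infty\}$ and $u_d\in L^q(\Omega)$,
\[
\norm{\hat z-\bar z_h}_q\le\norm{w-w_h}_q\le C\norm{g_h}_q,\qquad
\norm{\bar u-\bar u_h}_q\le\norm{\mathcal E_1}_q+C\norm{g_h}_q .
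\]
For $q=2$ this does not require quasi-uniformity.
\end{lemma}
\begin{proof}
The first inequality holds because $\Pi$ and $Q$ are nonexpansive. With $e=\hat z-\bar z_h$ we have
\begin{equation}\label{eq:err}
\mu(w-w_h)=g_h-S_h^2e,\qquad\bar u-\bar u_h=\mathcal E_1+S_he .
\end{equation}
It therefore suffices to prove $\norm e_q\le C\norm{g_h}_q$. Since $(\Pi t-\Pi t')^2\le(t-t')(\Pi t-\Pi t')$ and $Qe=e$,
\[
\mu\norm e_2^2\le\mu(w-w_h,e)=(g_h,e)-\norm{S_he}_2^2 .
\]
This settles $q=2$. Next, we split the first integral in \eqref{eq:powers} at a small $\tau_0$ and use \eqref{eq:gauss} and Lemma~\ref{lem:fe} to obtain
\[
\norm{S_h^2e}_\infty\le C(\tau_0^{2s}+h^s)\norm e_\infty+C(\tau_0)\norm e_2\le\frac\mu2\norm e_\infty+C\norm{g_h}_\infty .
\]
As $\mu\norm e_\infty\le\norm{g_h}_\infty+\norm{S_h^2e}_\infty$ by \eqref{eq:err}, the case $q=\infty$ follows.
\end{proof}

The elements on which $\bar z$ has a kink are usually handled by an assumption on their total measure \cite{MR04}. We use instead the function
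\[
K(x)=\sum_{\eta\in\{a,b\}}\ \min_\pm\ h^{-n}\int_{B(x,2h)\cap\Omega}(w-\eta)^\pm\,dx' .
\]
It is related to Jensen's inequality: for a probability measure $m$ on $\mathbb R$ with finite first moment and $\eta\in\{a,b\}$,
\begin{equation}\label{eq:jensen}
\int F_\eta\,dm-F_\eta\Big(\int t\,dm(t)\Big)=\min_\pm\int(t-\eta)^\pm\,dm(t).
\end{equation}
This is the identity $P-(P-N)^+=N-(P-N)^-=\min(P,N)$, applied to the two integrals $P,N$ on the right. The proof of the next lemma rests on the semigroup form of Kato's inequality.

\begin{lemma}[contribution of the kinks]\label{lem:kink}
Let $(\mathrm A_q)$ hold and $|f|\le CK$. Then $\norm{S_h^jf}_q\le Ch^{\beta_j-\eps}$ for $j=1,2$.
\end{lemma}
\begin{proof}
Write $f=f_0+f_1$, where $f_0=f$ on $\{d\ge4h\}$ and $f_0=0$ elsewhere. Put $E=e^{-h^2A}$. For $x\in\Omega$, let $m$ be the image under $w$ of the measure $G_{h^2}(x,x')\,dx'$, completed to a probability measure by a point mass at $0$. Since $F_\eta(0)=0$, the left-hand side of \eqref{eq:jensen} is the value of $EF_\eta(w)-F_\eta(Ew)$ at $x$. This value is nonnegative for all $x$. If $d(x)\ge4h$, then by \eqref{eq:kerlow} it dominates the corresponding term of $K(x)$, up to a constant. Hence, in all of $\Omega$,
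\[
|f_0|\le C\sum_\eta\big(EF_\eta(w)-F_\eta(Ew)\big)\le C\sum_\eta\big((E-I)F_\eta(w)+|(E-I)w|\big).
\]
The first term on the right carries no absolute value. As $S^j$ preserves positivity and commutes with $E$, \eqref{eq:sect} and Lemma~\ref{lem:reg} give, for $j=0,1,2$,
\[
\norm{S^jf_0}_q\le C\sum_\eta\norm{(E-I)S^jF_\eta(w)}_q+C\norm{(E-I)w}_q\le Ch^{\beta_j-\eps}.
\]
The case $j=0$ and Lemma~\ref{lem:fe} show in addition that
\[
\norm{(S^j-S_h^j)f_0}_q\le Ch^{\min(\lambda_q,2js)+m_q-\eps}\le Ch^{\beta_j-\eps}.
\]

Since $F_\eta(w)\le|w|$, we have $\norm{f_1}_q\le C\norm w_{L^q(\{d<6h\})}\le Ch^{m_q-\eps}$. The last step uses the Lipschitz continuity of $w$ if $q=\infty$, and \eqref{eq:layer} and \eqref{eq:strip} if $q=2$. Because $m_q+1\ge\lambda_q$, Lemma~\ref{lem:osc} gives the required bound for $f_1$.
\end{proof}

If we apply \eqref{eq:jensen} to the distribution of $w$ on an element, we find $|Q\bar z-\hat z|\le CK$. In the decomposition
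\[
\mathcal E_j=(S^j-S_h^j)\bar z+S_h^j(Q\bar z-\hat z)+S_h^j(\bar z-Q\bar z)
\]
the first two terms are thus covered by Lemmas~\ref{lem:reg}, \ref{lem:fe} and~\ref{lem:kink}. Under $(\mathrm A_q)$ we obtain
\begin{equation}\label{eq:reduce}
\norm{\mathcal E_j-S_h^j(\bar z-Q\bar z)}_q\le Ch^{\beta_j-\eps},\qquad\norm{(S-S_h)u_d}_q\le Ch^{\beta_2-\eps}.
\end{equation}

\begin{theorem}[maximum norm estimates]\label{thm:max}
Let $(\mathrm A_\infty)$ hold. Then both the variational and the fully discrete scheme satisfy
\begin{align*}
\norm{\bar u-\bar u_h}_\infty&\le Ch^{\min(\lambda_\infty,\,1+2s)-\eps},\\
\norm{\bar z-\bar z_h^{PP}}_\infty+\norm{\bar p-\bar p_h}_\infty&\le Ch^{\min(\lambda_\infty,\,r+2s,\,1+4s)-\eps}.
\end{align*}
\end{theorem}
\begin{proof}
Since $\bar z$ is Lipschitz, Lemma~\ref{lem:osc} gives $\norm{S_h^j(\bar z-Q\bar z)}_\infty\le Ch^{\min(2,1+2js)-\eps}$. By \eqref{eq:reduce}, $\norm{\mathcal E_1}_\infty\le Ch^{\beta_1-\eps}$ and $\norm{g_h}_\infty\le Ch^{\beta_2-\eps}$. Now apply Lemma~\ref{lem:stab} and $|\bar z-\bar z_h^{PP}|\le|w-w_h|$.
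\end{proof}

\subsection{Superconvergence of the fully discrete scheme}
We now take $Q=Q_h$ and $q=2$, so that
\[
\beta_1=\min(2,\ 3/2+2s),\qquad\beta_2=\min(2,\ r+2s,\ 3/2+4s).
\]
For an interior node $x_i$, let $\phi_i$ be the hat function and $\omega_i$ its support. We define the \emph{offsets} $\xi_i$ and a function $D_h\in V_h$ by
\[
\xi_i=x_i-\frac1{|\omega_i|}\int_{\omega_i}x\,dx,\qquad
(D_h,\phi_i)=\frac1{n+2}\,(\xi_i\cdot\nabla\bar z,\phi_i)\quad\text{for all }i .
\]

\begin{theorem}\label{thm:L2}
Let $(\mathrm A_2)$ hold. Then the fully discrete scheme satisfies
\begin{gather*}
c\norm{S_hD_h}_2-Ch^{\beta_1-\eps}\le\norm{\bar u-\bar u_h}_2\le C\norm{S_hD_h}_2+Ch^{\beta_1-\eps},\\
\norm{\bar z-\bar z_h^{PP}}_2+\norm{\Pi(Q_hw)-\bar z_h}_2\le C\norm{S_h^2D_h}_2+Ch^{\beta_2-\eps}.
\end{gather*}
\end{theorem}
\begin{proof}
Consider the functionals
\[
L_i(v)=(v-Q_hv,\phi_i)+\frac1{n+2}(v,\xi_i\cdot\nabla\phi_i),\qquad|L_i(v)|\le C\norm v_{L^1(\omega_i)}.
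\]
Integration by parts shows $L_i(\bar z)=(\bar z-Q_h\bar z-D_h,\phi_i)$. For a simplex $T\subset\omega_i$ with centroid $x_T$,
\[
\int_T(x-x_T)\phi_i\,dx=\frac{|T|\,(x_i-x_T)}{(n+1)(n+2)} .
\]
Summing over $T$ and using $(1,\phi_i)=|\omega_i|/(n+1)$, we see that $L_i$ vanishes on affine functions. The Bramble--Hilbert lemma, interpolation between $L^2(\Omega)$ and $H^2(\Omega)$, and Lemma~\ref{lem:reg} give
\begin{equation}\label{eq:Lw}
\Big(h^{-n}\sum_i|L_i(w)|^2\Big)^{1/2}\le Ch^{\beta_2-\eps}.
\end{equation}
The numbers $L_i((w-\eta)^+)$ and $L_i((w-\eta)^-)$ differ by $L_i(w)$. So both are bounded in modulus by $|L_i(w)|+C\min_\pm\int_{\omega_i}(w-\eta)^\pm\,dx$. Since $\bar z=w+F_a(w)-F_b(w)$, we can write
\[
L_i(\bar z)=\alpha_i+\alpha_i',\qquad|\alpha_i|\le3|L_i(w)|,\qquad|\alpha_i'|\le Ch^n\inf_{\omega_i}K .
\]
Let $\psi_i$ be the local dual basis function of $\phi_i$ on one simplex of $\omega_i$, extended by zero. Then $|\psi_i|\le Ch^{-n}$, and the $\psi_i$ are biorthogonal to the hat functions. With $f=\sum_i\alpha_i\psi_i$ and $f'=\sum_i\alpha_i'\psi_i$ we have
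\[
P_h(\bar z-Q_h\bar z)-D_h=P_h(f+f').
\]
Here $\norm f_2\le Ch^{\beta_2-\eps}$ by \eqref{eq:Lw}, and $|f'|\le CK$. Since $S_h=S_hP_h$, Lemma~\ref{lem:kink} and \eqref{eq:reduce} yield
\begin{equation}\label{eq:ED}
\norm{\mathcal E_j-S_h^jD_h}_2\le Ch^{\beta_j-\eps},\qquad j=1,2 .
\end{equation}
The upper bounds now follow from Lemma~\ref{lem:stab}.

For the lower bound we use $\bar p-\bar p_h=(S-S_h)(\bar u-u_d)+S_h(\bar u-\bar u_h)$ and $\bar u-u_d\in X_2^{3/2-}$. They imply
\[
\norm{\hat z-\bar z_h}_2\le\norm{w-w_h}_2\le Ch^{\beta_1-\eps}+C\norm{\bar u-\bar u_h}_2 .
\]
By \eqref{eq:err}, $\norm{\mathcal E_1}_2$ obeys a bound of the same form, and \eqref{eq:ED} finishes the proof.
\end{proof}

We call $\{\mathcal T_h\}$ \emph{piecewise centroidal} if there is a finite union $\Lambda$ of hyperplanes, independent of $h$, such that $|\xi_i|\le Ch^2$ whenever $\dist(x_i,\Lambda)>Ch$. This holds for the regular refinements of any initial mesh, that is, red refinement for $n=2$ and Freudenthal's subdivision for $n=3$. Indeed, the patch of a node inside an initial simplex is then point symmetric, so that $\xi_i=0$. Meshes with vanishing offsets appear in mesh optimization \cite{CH}. Related symmetry conditions, and a counterexample with alternating mesh widths, were used in \cite{CLT} for the lumped mass method for the heat equation.

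\begin{corollary}\label{cor:mesh}
Let $(\mathrm A_2)$ hold, for instance $u_d\in\mathbb H^{3/2}(\Omega)$ and $r=3/2$. The fully discrete scheme has the following properties.
\begin{enumerate}
\item[(i)] On every quasi-uniform family, $\norm{\bar u-\bar u_h}_2\le Ch^{\min(2,1+2s)-\eps}$.
\item[(ii)] On every quasi-uniform, piecewise centroidal family,
\begin{align*}
\norm{\bar u-\bar u_h}_2+h^s\norm{\bar u-\bar u_h}_{\mathbb H^s(\Omega)}&\le Ch^{\min(2,\,3/2+2s)-\eps},\\
\norm{\bar z-\bar z_h^{PP}}_2&\le Ch^{\min(2,\,r+2s,\,3/2+4s)-\eps}.
\end{align*}
\item[(iii)] There is a quasi-uniform family on $(0,1)^2$ on which $\norm{\bar u-\bar u_h}_2\ge ch^{1+2s}$ whenever $s<1/2$ and $\bar z\ne0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Lemma~\ref{lem:osc} gives $\norm{S_h^j(\bar z-Q_h\bar z)}_2\le Ch^{\min(2,1+2s)-\eps}$ for $j=1,2$. Now use \eqref{eq:reduce} and Lemma~\ref{lem:stab}.

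(ii) Let $U$ be the union of the patches with $\dist(x_i,\Lambda)\le Ch$. For $v_h\in V_h$ and $0\le\sigma<1/2$, the bound $|\xi_i|\le h$, \eqref{eq:strip} and Lemma~\ref{lem:reg} give
\begin{align*}
|(D_h,v_h)|&\le Ch^2\norm{\nabla\bar z}_2\norm{v_h}_2+Ch\norm{\nabla\bar z}_{L^2(U)}\norm{v_h}_{L^2(U)}\\
&\le Ch^{3/2+\sigma-\eps}\norm{v_h}_{H^\sigma(\Omega)}\le Ch^{3/2+\sigma-\eps}\norm{A_h^{\sigma/2}v_h}_2 .
\end{align*}
The last step is interpolation between $\sigma=0$ and $\sigma=1$. We choose $\sigma$ slightly below $\min(1/2,2js)$ and use \eqref{eq:quad} to get $\norm{S_h^jD_h}_2\le Ch^{\min(2,3/2+2js)-\eps}$. Theorem~\ref{thm:L2} gives the $L^2$-estimates. The estimate in $\mathbb H^s(\Omega)$ follows from $\bar u\in X_2^{\beta_1-}$ and the inverse inequality for $R_h\bar u-\bar u_h$.

(iii) Let $t=1/(3M)$, $M\in\mathbb N$. Take the tensor grid whose columns have the widths $t,2t,t,2t,\dots$ and whose rows have height $3t$. Cut each rectangle along the diagonal of positive slope. Consider a node with the widths $t_-$ on its left and $t_+$ on its right. Its patch consists of two rectangles and two triangles, with total area $27t^2/2$ and first moment $(t_+-t_-)(6t^2,3t^2)$ about the node. Hence $\xi_i=\pm\frac{2t}9(2,1)$.

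The function $g=(2,1)\cdot\nabla\bar z$ is not zero, because $0\ne\bar z\in H_0^1(\Omega)$. With $g_i=(g,\phi_i)/(1,\phi_i)$, the quasi-interpolants $\sum_ig_i\phi_i$ converge to $g$ in $L^2(\Omega)$. Therefore
\[
\norm{D_h}_2^2\ge ch^{-2}\sum_i(D_h,\phi_i)^2\ge ch^2\sum_ih^2g_i^2\ge ch^2 .
\]
The eigenvalues of $A_h$ are at most $Ch^{-2}$, so $\norm{S_hD_h}_2\ge ch^{1+2s}$ by \eqref{eq:quad}. Since $1+2s<\beta_1$, the claim follows from Theorem~\ref{thm:L2}.
\end{proof}

\subsection{Lower bounds}
A single point at which $w$ crosses a bound transversally limits the order on every quasi-uniform family.

\begin{theorem}\label{thm:lower}
Let $(\mathrm A_\infty)$ hold, and suppose that $w(x_0)\in\{a,b\}$ and $\nabla w(x_0)\ne0$ for some $x_0\in\Omega$. If $s<1/2$, both schemes satisfy
\[
\norm{\bar u-\bar u_h}_\infty\ge ch^{1+2s},\qquad\norm{\bar u-\bar u_h}_2\ge ch^{3/2+2s}.
\]
If $s<1/4$ and $Su_d$ is of class $C^2$ near $x_0$, they also satisfy $\norm{\bar z-\bar z_h^{PP}}_\infty\ge ch^{1+4s}$.
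\end{theorem}
\begin{proof}
By symmetry we may assume $w(x_0)=b$. Fix $t\in(0,1/2)$ and $\alpha\in(0,1-2t)$ with $w\in C^{1,\alpha}(\bar\Omega)$. Let $\Sigma$ be a small compact neighborhood of $x_0$ in $\{w=b\}$, which is a $C^1$ hypersurface near $x_0$. Let $0\le\chi\in C_c^\infty(\Omega)$ equal $1$ near $\Sigma$. All constants below are uniform in $\hat x\in\Sigma$.

Put $g=\nabla w(\hat x)$ and let $T$ be an element containing $\hat x-3hg/|g|$. On $T$ we have $|x-\hat x|\le4h$ and $a+ch\le w\le b-ch$. Let $\psi$ be a cut-off function for the inscribed ball of $T$. We claim that
\begin{equation}\label{eq:test}
(A^{-t}\bar z,A\psi)=(\bar z,A^{1-t}\psi)\ge ch^{n-1+2t}.
\end{equation}
The function $\zeta(x)=\chi(x)\big(b+\min(0,g\cdot(x-\hat x))\big)$ satisfies $|\bar z-\zeta|\le C|x-\hat x|^{1+\alpha}$ in $\Omega$. The second formula in \eqref{eq:powers} gives
\[
|A^{1-t}\psi(x)|\le Ch^n(h+|x-\hat x|)^{2t-2-n}.
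\]
Here we used $\norm{\psi-e^{-\tau A}\psi}_\infty\le C\min(1,\tau/h^2)$ for $|x-\hat x|\le8h$, and \eqref{eq:gauss} otherwise. Thus $|(\bar z-\zeta,A^{1-t}\psi)|\le Ch^{n-1+2t+\alpha}$.

The distribution $-\Delta\zeta$ is the sum of a bounded function and of $|g|\chi$ times the surface measure on the hyperplane $g\cdot(x-\hat x)=0$. We have $A^{-t}\psi\ge0$ and $\norm{A^{-t}\psi}_1\le Ch^n$, while \eqref{eq:kerlow} gives $A^{-t}\psi\ge ch^{2t}$ on $B(\hat x,h)$. Hence $(\zeta,A^{1-t}\psi)\ge ch^{n-1+2t}-Ch^n$, and \eqref{eq:test} follows.

Functions in $V_h$ are affine on $T$ and so orthogonal to $A\psi$. Taking $t=s$ and using $|A\psi|\le Ch^{-2}$, we obtain
\[
\norm{\bar u-\bar u_h}_{L^q(T)}\ge ch^{1+2s+n/q},\qquad q\in\{2,\infty\}.
\]
This proves the first estimate. For the second, we sum the squares over at least $ch^{1-n}$ points of $\Sigma$ with mutual distances greater than $8h$.

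For the last assertion we take $t=2s$. Since $|(Su_d,A\psi)|\le Ch^n$, \eqref{eq:opt} and \eqref{eq:test} give $\norm{w-w_h}_{L^\infty(T)}\ge ch^{1+4s}$. By Theorem~\ref{thm:max}, $\norm{w-w_h}_\infty=o(h)$. Hence $a<w_h<b$ on $T$, and $\bar z-\bar z_h^{PP}=w-w_h$ there.
\end{proof}

\section{A second order method on graded meshes}\label{sec:graded}
In this section we overcome the bound $3/2+2s$ of Theorem~\ref{thm:lower} by local refinement. For $s=1$ and elements of higher degree, refinement near the boundary of the active set has been used for a similar purpose, see e.g.\ \cite{SW}.

\begin{assumption}\label{ass:G}
We have $u_d\in H_0^1(\Omega)$ and $\Delta u_d\in L^\infty(\Omega)$. The functions $|w-a|^{-\alpha}$ and $|w-b|^{-\alpha}$ are integrable over $\Omega$ for every $\alpha\in(0,1)$.
\end{assumption}

The second part follows from the measure condition $|\{|w-\eta|\le t\}|\le Ct$ for $\eta\in\{a,b\}$ and $t>0$. In particular, it holds if $a<0<b$ are regular values of $w$.

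Fix $\theta$ with
\begin{equation}\label{eq:theta}
\max\Big(\frac14,\frac{1-4s}3\Big)<\theta<\frac13 .
\end{equation}
The method consists of three steps.
\begin{enumerate}
\item Solve either scheme on the quasi-uniform mesh $\mathcal T_h$, and put $\delta_h=\min(|w_h-a|,|w_h-b|,d)$.
\item Generate a conforming, uniformly shape regular mesh $\mathcal T_*$ whose element diameters $h_T$ and centroids $x_T$ satisfy
\begin{equation}\label{eq:mesh}
c\,h\,(h+\delta_h(x_T))^\theta\le h_T\le h\,(h+\delta_h(x_T))^\theta .
\end{equation}
\item Solve the variational discretization on $\mathcal T_*$, with the same quadrature step $k$ as before.
\end{enumerate}
Objects belonging to $\mathcal T_*$ carry the index $*$. The result is the pair $(\bar u_*,\bar z_*)$.

\begin{lemma}\label{lem:mesh}
Under Assumption~\ref{ass:G}, a mesh with \eqref{eq:mesh} can be generated by bisection. Every such mesh has at most $Ch^{-n}$ elements, and with $H=h(h+\delta)^\theta$ it satisfies
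\begin{equation}\label{eq:ritz}
\norm{v-R_*v}_2\le C\norm{H^2D^2v}_2\qquad\text{for all }v\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
Theorem~\ref{thm:max} gives $|\delta-\delta_h|\le h/2$ for small $h$. So $H$ is comparable to $h(h+\delta_h)^\theta$. Moreover $|\nabla H|\le Ch^\theta$, since $\delta$ is Lipschitz.

Start from a fixed, suitably labelled initial mesh. As long as some $T$ violates the upper bound in \eqref{eq:mesh}, bisect it and restore conformity. Every simplex $T'$ created in this step satisfies $h_{T'}\ge ch_T$ and $\dist(T,T')\le Ch_{T'}$ \cite[Section 5]{Stevenson}. Hence $H(x_{T'})\le H(x_T)+Ch_{T'}\le Ch_{T'}$. The lower bound in \eqref{eq:mesh} is thus preserved, and the process terminates.

For any mesh with \eqref{eq:mesh}, the bound on $\nabla H$ shows that $H$ is comparable to $h_T$ on all of $T$. As $n\theta<1$,
\[
\#\mathcal T_*\le C\int_\Omega H^{-n}\,dx\le Ch^{-n}\int_\Omega\delta^{-n\theta}\,dx\le Ch^{-n}.
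\]

Estimates like \eqref{eq:ritz} are known for slowly varying meshes \cite{Eriksson,DS}, and we include the short argument. Write $e=v-R_*v=e_1+e_2$ with $e_1=v-I_*v$ and $e_2\in V_*$. Duality and local interpolation estimates give $\norm e_2\le C\norm{H\nabla e}_2$. By Galerkin orthogonality,
\[
\norm{H\nabla e}_2^2=(H^2\nabla e,\nabla e_1)+\big(\nabla e,\ H^2\nabla e_2-\nabla I_*(H^2e_2)\big).
\]
On an element $T$, the function $H^2\nabla e_2-\nabla I_*(H^2e_2)$ does not change if a constant is subtracted from $H^2$. The oscillation of $H^2$ on $T$ is at most $Ch^\theta h_T^2$, so this function is bounded by $Ch^\theta h_T\norm{e_2}_{L^\infty(T)}$. A local inverse estimate yields
\[
\norm e_2\le C\norm{H\nabla e}_2\le C\norm{H\nabla e_1}_2+Ch^\theta(\norm e_2+\norm{e_1}_2).
\]
For small $h$ we absorb $\norm e_2$, and \eqref{eq:ritz} follows from the interpolation estimates for $e_1$.
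\end{proof}

\begin{theorem}[second order for all $s$]\label{thm:graded}
Let $s\in(0,1)$, and let Assumption~\ref{ass:G} and \eqref{eq:theta} hold. Then, for small $h$, the number $N$ of elements of $\mathcal T_*$ is at most $Ch^{-n}$, and
\[
\norm{\bar z-\bar z_*}_2+\norm{\bar u-\bar u_*}_2\le Ch^2\le CN^{-2/n}.
\]
\end{theorem}
\begin{proof}
The bound on $N$ is part of Lemma~\ref{lem:mesh}. We apply Lemma~\ref{lem:stab} on $\mathcal T_*$ with $q=2$ and $Q=I$. In this case $\hat z=\bar z$ and
\[
\mathcal E_1=(S-S_*)\bar z,\qquad g_*=(S-S_*)(u_d-\bar u)-S_*\mathcal E_1 .
\]
Let $\Theta=A^{-s}-A_*^{-s}P_*$. In view of \eqref{eq:quad}, it suffices to prove
\begin{equation}\label{eq:goal}
\norm{\Theta y}_2\le Ch^2\qquad\text{for }y\in\{\bar z,\bar u,u_d\}.
\end{equation}
Put $h_*=h^{1+\theta}$. By Assumption~\ref{ass:G}, $\delta^{-\alpha}$ is integrable for $\alpha<1$. Since $\theta>1/4$, we have for $0<\rho\le2$
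\begin{equation}\label{eq:ints}
\norm{(\delta+\rho)^{2\theta-1}}_2\le C,\qquad\norm{(\delta+\rho)^{-1}}_2\le C\rho^{-1/2-\eps}.
\end{equation}

We begin with the Ritz error of $v=e^{-\rho^2A}y$, $0<\rho\le2$. Let $L\ge1$ be a Lipschitz constant of $\delta$. For $x\in\Omega$ put $R=(\delta(x)+\rho)/(4L)$, so that $\delta+\rho$ is comparable to $R$ on $B(x,2R)\cap\Omega$. Let $\chi$ be a cut-off function for $B(x,2R)$. Set $v_0=v(x)$ if this ball lies in $\Omega$, and $v_0=0$ otherwise. Then $\chi(v-v_0)\in H^2(\Omega)\cap H_0^1(\Omega)$. Lemma~\ref{lem:weighted} gives $|v-v_0|\le CR$ on $B(x,2R)\cap\Omega$ and $|\Delta(\chi(v-v_0))|\le C/R$. By the $H^2$-regularity of the convex domain,
\[
\int_{B(x,R)\cap\Omega}|D^2v|^2\le CR^{n-2}\le C\int_{B(x,R)\cap\Omega}(\delta+\rho)^{-2}.
\]
We have $H^2\le h^2(\delta+\rho)^{2\theta}+h_*^2$, and this majorant is comparable to a constant on $B(x,R)\cap\Omega$. By Besicovitch's theorem, a subfamily of the balls $B(x,R)$ covers $\Omega$ with bounded overlap. Summing over it and using \eqref{eq:ritz} and \eqref{eq:ints}, we arrive at
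\begin{equation}\label{eq:heatritz}
\norm{(I-R_*)e^{-\rho^2A}y}_2\le C\big(h^2+h_*^2\rho^{-1/2-\eps}\big).
\end{equation}
For $\rho\ge1$, \eqref{eq:ritz} also bounds the left-hand side by $Ch^2e^{-c\rho^2}$.

By \eqref{eq:theta} there is $0<s'<\min(s,1/4)$ with $\frac32(1+\theta)+2s'>2$. We split $y=y_1+y_2$ with $y_1=e^{-h_*^2A}y$. For $q=2$, the relations \eqref{eq:res} and \eqref{eq:Theta0} hold on $\mathcal T_*$, because their proofs use only shape regularity and $h_T\le Ch$. We insert $(\nu+A)^{-1}=\int_0^\infty e^{-\nu\tau}e^{-\tau A}d\tau$ into \eqref{eq:res}, integrate over $\nu$, and apply \eqref{eq:heatritz} with $\rho^2=\tau+h_*^2$. This gives
\begin{align*}
\norm{\Theta y_1}_2&\le C\int_0^\infty\tau^{s-1}\norm{(I-R_*)e^{-(\tau+h_*^2)A}y}_2\,d\tau\\
&\le Ch^2+Ch_*^{2-\eps}\int_0^1\tau^{s-1}(\tau+h_*^2)^{-1/4}\,d\tau\le Ch^2+Ch_*^{3/2+2s'-\eps},
\end{align*}
where we used $(\tau+h_*^2)^{-1/4}\le\tau^{-s'}h_*^{2s'-1/2}$.

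Finally, $y_2=\int_0^{h_*^2}Ae^{-\tau A}y\,d\tau$. Lemma~\ref{lem:weighted} and \eqref{eq:ints} give $\norm{y_2}_2\le Ch_*^{3/2-\eps}$, and so $\norm{\Theta y_2}_2\le Ch^{2s}h_*^{3/2-\eps}$ by \eqref{eq:Theta0}. Altogether,
\[
\norm{\Theta y}_2\le Ch^2+Ch^{2s'+(1+\theta)(3/2-\eps)}.
\]
For small $\eps$ this is \eqref{eq:goal}.
\end{proof}

\begin{remark}
All hypotheses of Theorems~\ref{thm:lower} and~\ref{thm:graded} on the data can hold at the same time, with $r$ arbitrarily large. Let $a<0<b$ be regular values of a function $w\in C_c^\infty(\Omega)$ with $\max w>b$. Then \eqref{eq:opt} holds for $u_d=S\Pi(w)+\mu A^sw\in X_\infty^1$. The desired states $e^{-\tau A}u_d$ lie in every $X_\infty^\sigma$, and $Se^{-\tau A}u_d$ is smooth in $\Omega$. These desired states are bounded in $X_\infty^1$ and tend to $u_d$ in $L^2(\Omega)$ as $\tau\to0$. The corresponding functions $w_\tau$ therefore tend to $w$ in $L^2(\Omega)$. By the proof of Lemma~\ref{lem:reg} they are bounded in $C^{1,\alpha}(\bar\Omega)$, so they converge in $C^1(\bar\Omega)$. For small $\tau$, the numbers $a$ and $b$ are thus regular values of $w_\tau$, and $b$ is attained.

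For these data and $s<1/4$, the $L^2$-error of the state is at least $cN^{-(3/2+2s)/n}$ for both schemes on every quasi-uniform family with $N$ elements. On the graded meshes it is at most $CN^{-2/n}$.
\end{remark}

\end{document}
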